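# Metric Geometry Does Not Determine the Minimax Rate of Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the minimax excess risk of agnostic binary classification with a known input distribution. The disagreement metric of the class decides learnability in this setting, and classical entropy bounds determine the risk up to a logarithmic factor. We show that neither generic chaining nor any other metric quantity can remove this factor. We construct two fixed classes that are isometric up to arbitrarily small distortion, yet whose minimax rates differ by a factor $(\log n)^{1-o(1)}$. For proper learning, we also construct exactly isometric classes of size $m$ whose risks differ by a factor $(\log\log m)^{1-o(1)}$. Both exponents are optimal. On the easier fixed class, empirical risk minimization is rate-suboptimal for every data-independent choice of net or penalty. Under covariate shift, the separation becomes polynomial in the sample size.

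## 1 Introduction

This paper concerns *agnostic learning with a known marginal*. The learner knows the distribution $P$ of the inputs, receives $n$ labelled examples, and competes with the best classifier in a class $\mathcal H$. Nothing is assumed about the labels. This is the usual idealization of learning with abundant unlabelled data.

The central object is the disagreement metric $P(h\neq h')$. A class is learnable exactly when it is totally bounded in this metric (Benedek & Itai, 1991; Hopkins et al., 2022). Quantitatively, each scale of the metric contributes an entropy term. Fano's method bounds the minimax risk from below by the largest term, and chaining bounds it from above by their sum. The same gap separates the Sudakov and Dudley bounds for Gaussian processes, where Talagrand (1987) closed it with a finer metric invariant. To our knowledge, it has remained open whether generic chaining, or any metric invariant, gives the agnostic minimax risk up to universal constants.

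In this paper, we answer this question in the negative. For every $\delta>0$ we construct two fixed classes whose metrics agree within a factor $1\pm\delta$ and whose minimax rates are
$$
\frac{1}{\sqrt n}\cdot\frac{\log\log n}{\log\log\log n}
\qquad\text{and}\qquad
\frac{1}{\sqrt n}\cdot\frac{\log n}{\log\log n}.
$$
An exactly isometric pair then rules out every metric invariant for proper learning. We also show that penalized empirical risk minimization (ERM) cannot improve on the second rate for the first class. Finally, we obtain a polynomial separation under covariate shift.

The mechanism is that detecting a signal takes fewer samples than estimating it. In the first class, a fine-scale signal may be too weak to learn, but its detectable *location* reveals all coarser choices. The learner therefore pays for far fewer scales.

## 2 Related Work

**Learning with a Known Marginal.** The model is due to Benedek & Itai (1991), and Ben-David et al. (2008) used it to study the value of unlabelled data. Dudley et al. (1994) showed that entropy bounds do not ensure learnability over a *family* of marginals. Our separations concern a single known marginal.

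**Metric Characterizations of Minimax Risk.** Entropy determines many minimax rates under regularity conditions (Yang & Barron, 1999; Massart & Nédélec, 2006). Characterizations up to universal constants are known for Gaussian estimation under convex constraints (Neykov, 2023) and for Gaussian sequential prediction (Mourtada, 2023). For general convex models, Chen et al. (2024) determine the sample complexity up to polynomial factors.

The closest negative result we know is that of Blanchard et al. (2024), who show that covariances do not determine the uniform convergence of empirical means. It concerns one estimator, whereas we compare optimal learners. Birgé & Massart (1993) showed that unrestricted ERM can be rate-suboptimal. Our lower bound also applies to ERM over sieves.

**Techniques.** Our learner combines ideas from block thresholding (Hall et al., 1998) and tree thresholding (Autin, 2008) with the uniformity test of Diakonikolas et al. (2018). Our minimax lower bounds use the second-moment method (Ingster & Suslina, 2003), which Arias-Castro et al. (2008) applied to paths planted in a tree.

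## 3 Preliminary

Domains and classes are countable, labels lie in $\{\pm1\}$, and logarithms are natural. The learner knows a source marginal $P$ and a target marginal $Q$. It observes $n$ independent pairs with $X\sim P$ and $\mathbb E[Y|X]=\eta(X)$, where $\eta:\mathcal X\to[-1,1]$ is unknown. The risk is $R_\eta(h)=\frac12-\frac12\mathbb E_Q[\eta h]$. The case $Q=P$ is ordinary agnostic learning.

**Definition 3.1 (Minimax Excess Risk).**
$$
\mathcal E_n(\mathcal H)\triangleq\inf_{\hat h}\sup_\eta\Big\{\mathbb E R_\eta(\hat h)-\inf_{h\in\mathcal H}R_\eta(h)\Big\},
$$
where $\hat h$ ranges over randomized learners with values in $\mathcal H$. Allowing arbitrary classifiers as outputs defines $\mathcal E^{\rm imp}_n(\mathcal H)\le\mathcal E_n(\mathcal H)$.

Write $\mathrm{dis}(h,h')\triangleq P(h\ne h')$. Let $N(r)$ be the supremum of the sizes of subsets of $\mathcal H$ with pairwise distances at least $r$, and put
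$$
s_n\triangleq\sup_{r>0}\min\Big\{r,\sqrt{r\log N(r)/n}\Big\}.
$$
The following baseline uses only classical arguments.

**Proposition 3.1.** *If $Q=P$, then, with universal constants,*
$$
c\,s_n\le\mathcal E_n^{\rm imp}(\mathcal H)\le\mathcal E_n(\mathcal H)\le C s_n\log\big(2+\min\{n,\log|\mathcal H|\}\big).
$$

From now on we fix $\delta\in(0,1/2]$ and set $b=\delta^2/8$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\delta$ and may change between lines.

## 4 Minimax Bounds for Three Classes

### 4.1 Construction

The classes have finitely or infinitely many levels $k=1,2,\dots$, with integer dimensions $d_k$.

**Assumption 1 (Growth).** $d_1\ge2^{10}/\delta^2$ and $d_k\ge256\,d_{k-1}$ for $k\ge2$.

Choose codes $\mathcal C_k\subseteq\{\pm1\}^{d_k}$ of size $M_k=\lfloor e^{2bd_k}\rfloor$ in which distinct words have inner product at most $\delta d_k$ in absolute value. They exist by Hoeffding's inequality and a union bound.

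A *path* is a sequence $v=(v_k)$ with $v_k\in\mathcal C_k$. When there are infinitely many levels, we require $v_k$ to equal a fixed default word for all large $k$. Let $V$ be the set of paths. Let $V_{<k}$ and $V_{\le k}$ be the sets of prefixes $v_{<k}$ and $v_{\le k}$. Assumption 1 gives
$$
M_k\ge e^{bd_k}\ge e^{128},\qquad |V_{\le k}|\le e^{4bd_k}\le e^{d_k},\qquad |V_{<k}|\le M_k^{1/64}.\tag{1}
$$

Each class has one hypothesis $h_v$ per path. In the first two classes, level $k$ has source mass $p_k$ and target mass $q_k$, with the same conditional law under $P$ and $Q$. Any leftover mass sits on a point where all hypotheses agree.

**Definition 4.1 (Keyed Class).** A level-$k$ point is $(k,i,\xi)$, where $i$ is uniform on $[d_k]$ and $\xi$ is an independent array of independent fair signs indexed by $V_{<k}\times\{\pm1\}$. The class $\mathcal H^{\rm key}$ consists of
$$h_v(k,i,\xi)=\xi(v_{<k},v_{k,i}).$$

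**Definition 4.2 (Tree Class).** A level-$k$ point is $(k,a,\xi)$, where $a$ is uniform on $\{k-1,k\}$ and $\xi$ is an array of independent fair signs indexed by $V_{\le a}$. The class $\mathcal H^{\rm tree}$ consists of
$$h_v(k,a,\xi)=\xi(v_{\le a}).$$

**Definition 4.3 (Sparse Class).** Let $Q=P$ and suppose $\sum_k|V_{<k}|p_k\le2$. For $u\in V_{<k}$, $i\in[d_k]$ and $s\in\{\pm1\}$, there is an atom $(k,u,i,s)$ of mass $p_k/(4d_k)$. In $\mathcal H^{\rm sp}$, the hypothesis $h_v$ equals $+1$ on this atom if $(u,s)=(v_{<k},v_{k,i})$, and $-1$ otherwise.

Suppose two paths first differ at level $k$, where their words differ in a fraction $\tau\in[\frac{1-\delta}2,\frac{1+\delta}2]$ of the coordinates. Level $j$ contributes the following amount to their distance.

| | $j<k$ | $j=k$ | $j>k$ |
|---|---|---|---|
| $\mathcal H^{\rm key}$ and $\mathcal H^{\rm sp}$ | $0$ | $\tau p_k/2$ | $p_j/2$ |
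| $\mathcal H^{\rm tree}$ | $0$ | $p_k/4$ | $p_j/2$ |

Consequently, both level by level and in total,
$$
\mathrm{dis}^{\rm key}=\mathrm{dis}^{\rm sp},\qquad(1-\delta)\,\mathrm{dis}^{\rm tree}\le\mathrm{dis}^{\rm key}\le(1+\delta)\,\mathrm{dis}^{\rm tree}.\tag{2}
$$
We measure the difficulty of level $k$ by
$$
\Delta_k\triangleq q_k\min\Big\{1,\sqrt{d_k/(np_k)}\Big\}.
$$

### 4.2 Upper Bound via Screening

**Theorem 4.1.** *Let $1\le k_0\le L$ be levels and put $\nu=2+n\sum_{k\le L}p_k$. Suppose $d_{k_0}\ge\log\nu$, and $np_k\ge100d_{k-1}$ for $k_0<k\le L$. Then*
$$
\mathcal E_n(\mathcal H^{\rm key})\le C\Bigg(\sum_{k\le k_0}\Delta_k+\max_{k\le L}\Delta_k+\sum_{k_0<k\le L}\frac{q_k(d_kd_{k-1})^{1/4}}{\sqrt{np_k}}+\sum_{k>L}q_k\Bigg).
$$

For each prefix $u$, the learner tests whether the labels correlate with the keys $\xi(u,\pm1)$. Orthogonality ensures that few prefixes are flagged. Along each path, the learner then estimates the correlation up to the last flagged level and sets the rest to zero. Earlier levels are cheap because they belong to a short list of prefixes. Later levels carry little signal. Beyond $k_0$, only the last flagged level incurs its full cost.

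### 4.3 Lower Bounds via Change of Measure

In the tree class, a planted path can be hidden entirely.

**Theorem 4.2.** *For every level $L$, $\ \mathcal E_n^{\rm imp}(\mathcal H^{\rm tree})\ge c\sum_{k\le L}\Delta_k$.*

In the sparse class, screening is defeated by placing a signal at every prefix. In the keyed class these signals overlap, so the constraint $|\eta|\le1$ limits this strategy.

**Theorem 4.3.** *Let $Q=P$. For every level $K$, $\ \mathcal E_n(\mathcal H^{\rm sp})\ge c\sum_{k\le K}\Delta_k$. The same bound holds for $\mathcal H^{\rm key}$ if $|V_{<k}|\sqrt{d_k/(np_k)}\le1$ for all $k\le K$.*

## 5 Separations and Applications

### 5.1 Impossibility of a Metric Characterization

**Theorem 5.1.** *Take infinitely many levels with $d_k=\lceil2^{10}/\delta^2\rceil(k!)^8$ and $p_k=q_k=1/d_k$. The keyed and tree classes satisfy (2), and for all large $n$,*
$$
\mathcal E_n(\mathcal H^{\rm key})\asymp\frac{\log\log n}{\sqrt n\,\log\log\log n},\qquad
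\mathcal E_n(\mathcal H^{\rm tree})\asymp\mathcal E_n^{\rm imp}(\mathcal H^{\rm tree})\asymp\frac{\log n}{\sqrt n\,\log\log n}.
$$

For both proper and improper learning, this excludes every complexity measure that is stable under small distortions of the metric. Examples are entropy integrals and truncated generic chaining functionals. The next result needs no stability assumption.

**Theorem 5.2.** *For every $L\ge8$ there are two exactly isometric classes $\mathcal H,\mathcal H'$ of size at most $\exp(L^{4L})$, each with $Q=P$, and a sample size $n$ such that*
$$
\mathcal E_{tn}(\mathcal H')\ge\frac{cL}{\sqrt t}\,\mathcal E_n(\mathcal H)>0\qquad\text{for all integers }t\ge1,
$$
*where $c$ is universal.*

**Corollary 5.1.** *Let $\Lambda(m)$ be the infimum of all $\Lambda$ with the following property: some function $\Phi$ of $n$ and of the isometry type of $(\mathcal H,\mathrm{dis})$ satisfies $\Phi\le\mathcal E_n(\mathcal H)\le\Lambda\Phi$ whenever $Q=P$ and $|\mathcal H|\le m$. For large $m$,*
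$$
c\,\frac{\log\log m}{\log\log\log m}\le\Lambda(m)\le C\log\log m .
$$

The upper bound is Proposition 3.1. The lower bound is Theorem 5.2 with the largest $L$ such that $L^{4L}\le\log m$.

### 5.2 Suboptimality of Penalized ERM

A *penalized ERM* returns a minimizer of the empirical error plus $\mathrm{pen}(h)$. The penalty takes values in $(-\infty,\infty]$, is bounded below, and is not identically infinite. It may depend on $P$, on $n$, and on randomness independent of the sample.

This family includes ERM over any fixed net and structural risk minimization. By the Gumbel-max representation, it also includes sampling from a Gibbs posterior with any fixed prior and temperature.

**Theorem 5.3.** *On the keyed class of Theorem 5.1, for all large $n$, every penalized ERM has worst-case excess risk at least $c\log n/(\sqrt n\log\log n)$.*

**Remark 5.1.** The excess risk of ERM over a subclass is at most its approximation error plus a constant times its Rademacher complexity. This standard bound therefore misses the minimax rate even after optimizing over all subclasses.

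### 5.3 A Polynomial Separation under Covariate Shift

**Theorem 5.4.** *For every $L\ge2$ and infinitely many $n$, there are two covariate shift problems such that*
$$
\mathcal E_n(\mathcal H)\le C/L\qquad\text{and}\qquad\mathcal E^{\rm imp}_{n^{1+1/(3L)}}(\mathcal H')\ge c.
$$
*The ratio $dQ/dP$ has the same law in both problems. On each of its level sets, the two disagreement metrics agree within a factor $1\pm\delta$.*

## 6 Conclusion

The disagreement metric decides whether a class is agnostically learnable under a known marginal, but it does not determine the minimax risk up to constants. The logarithmic gap in the classical bounds is necessary up to a lower-order factor. We leave open the remaining factor $\log\log\log m$ in Corollary 5.1. Our exactly isometric separation is proved only for proper learning, while the nearly isometric separations also cover improper learning.

## References

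- E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.*, 2008.
- F. Autin. On the performances of a new thresholding procedure using tree structure. *Electron. J. Statist.*, 2008.
- S. Ben-David, T. Lu, D. Pál. Does unlabeled data provably help? *COLT*, 2008.
- G. Benedek, A. Itai. Learnability with respect to fixed distributions. *Theoret. Comput. Sci.*, 1991.
- L. Birgé, P. Massart. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, 1993.
- M. Blanchard, D. Cohen, A. Kontorovich. Correlated binomial process. *COLT*, 2024.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction. *NeurIPS*, 2024.
- I. Diakonikolas, T. Gouleakis, J. Peebles, E. Price. Sample-optimal identity testing with high probability. *ICALP*, 2018.
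- R. Dudley, S. Kulkarni, T. Richardson, O. Zeitouni. A metric entropy bound is not sufficient for learnability. *IEEE Trans. Inf. Theory*, 1994.
- P. Hall, G. Kerkyacharian, D. Picard. Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.*, 1998.
- M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. *COLT*, 2022.
- Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.
- P. Massart, É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 2006.
- J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv preprint, 2023.
- M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inf. Theory*, 2023.
- M. Talagrand. Regularity of Gaussian processes. *Acta Math.*, 1987.
- Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

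# Appendix

## A Useful Lemmas

**Lemma A.1 (Change of Measure).** *Let $\mu_1,\dots,\mu_M\ll\mu_0$ be probability measures with $\mathbb E_{\mu_0}(d\mu_j/d\mu_0)^2\le\Gamma$. Then $\mu_j(E)\le\sqrt{\Gamma\mu_0(E)}$ for every event $E$. If $j$ is uniform on $[M]$, any rule guesses it from an observation of $\mu_j$ with probability at most $\sqrt{\Gamma/M}$.*

*Proof.* The first claim is Cauchy–Schwarz. For the second, apply the first to the disjoint events "the guess is $j$" and use concavity of the square root. ∎

**Lemma A.2 (Bernstein's Maximal Inequality; Boucheron et al., 2013, Chapter 2).** *Let $Z_1,\dots,Z_n$ be i.i.d. For $M\ge2$ functions with $|f|\le1$ and $\mathbb Ef^2\le\sigma^2$,*
$$
\mathbb E\max_f\Big|\frac1n\sum_jf(Z_j)-\mathbb Ef\Big|\le C\Big(\sigma\sqrt{\frac{\log M}n}+\frac{\log M}n\Big).
$$

**Lemma A.3 (Diakonikolas et al., 2018).** *Let $\epsilon\in(0,1)$ and $\gamma\in(0,1/3)$. Given $C\epsilon^{-2}\big(\sqrt{D\log(1/\gamma)}+\log(1/\gamma)\big)$ samples from a law on $D$ points, there is a test that accepts the uniform law and rejects every law at total variation distance at least $\epsilon$ from it, with error probability at most $\gamma$ in each case.*

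## B Omitted Proof in Section 3

**Lower bound.** Fix $\varepsilon>\mathcal E_n^{\rm imp}$ and $r\ge32\varepsilon$, and put $\lambda=16\varepsilon/r\le1/2$. Let $h_1,\dots,h_M$, with $M\ge2$, have pairwise distances in $[r,4r]$.

Under $\eta=\lambda h_j$, a classifier $f$ has excess risk $\lambda\,\mathrm{dis}(f,h_j)$. By Markov's inequality, a learner with excess risk at most $\varepsilon$ is at distance less than $r/2$ from $h_j$ with probability at least $7/8$. On this event it identifies $j$.

The KL divergence between any two of these sample laws is at most $4nr\lambda\log\frac{1+\lambda}{1-\lambda}\le12nr\lambda^2$. Fano's inequality gives $0.3\log M\le12nr\lambda^2$, so $\log M\le Cn\varepsilon^2/r$.

Covering $\mathcal H$ by $N(2r)$ balls of radius $2r$ now yields $\log N(r)\le\log N(2r)+Cn\varepsilon^2/r$. Summing over dyadic scales gives $\log N(r)\le Cn\varepsilon^2/r$ for all $r\ge32\varepsilon$. Hence $s_n\le C\varepsilon$.

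**Upper bound.** Write $s=s_n$ and let $D$ be the diameter. If $D\le2s$, any hypothesis suffices. Otherwise put $r_j=2^{-j}D$, and let $J\ge1$ be the last index with $r_J>s$. For $1\le j\le J$,
$$\log2\le\log N(r_j)\le ns^2/r_j\le nr_j.$$
In particular $D\le3ns^2$, and so $2^J\le D/s\le\sqrt{3n}$.

Let $G_0$ be a single hypothesis and let $G_j$ be a maximal $r_j$-separated set. Link each point of $G_j$ to a point of $G_{j-1}$ within distance $2r_j$. Applying Lemma A.2 to the loss differences along the links shows that ERM over $G_J$ has excess risk at most
$$
r_J+C\sum_{j=1}^J\sqrt{\frac{r_j\log N(r_j)}n}\le2s+Cs\sum_{j=1}^J\min\Big\{1,\sqrt{2^{-j}\log|\mathcal H|}\Big\}.
$$
The last sum is at most $C\log(2+\min\{n,\log|\mathcal H|\})$. ∎

## C Omitted Proofs in Section 4

### C.1 Proof of Theorem 4.1

Put $\rho_k(v)=\mathbb E[Yh_v(X)\mid\text{level }k]$ and $\rho(v)=\sum_kq_k\rho_k(v)$. Up to a constant independent of $v$, the risk of $h_v$ is $-\rho(v)/2$. We construct an estimate $\hat\rho(v)$ depending only on $v_{\le L}$. Its maximizer has excess risk at most $\sup_v|\hat\rho(v)-\rho(v)|$.

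**Levels $k\le k_0$.** Let $\tilde\rho_k(v)$ be $(np_k)^{-1}\sum_jY_jh_v(X_j)\mathbf 1\{X_j\text{ in level }k\}$, clipped to $[-1,1]$. By (1) and Lemma A.2,
$$
q_k\,\mathbb E\max_v|\tilde\rho_k(v)-\rho_k(v)|\le C\Delta_k.\tag{3}
$$

**Sample splitting.** For $k_0<k\le L$, put $n_k=\lfloor np_k/6\rfloor\ge np_k/7$. Split the sample into two halves. By Chernoff's bound, a given half has fewer than $n_k$ level-$k$ examples with probability at most $e^{-np_k/24}\le e^{-d_{k-1}}$. Call this a shortage.

Regard the level-$k$ examples of each half as an initial segment of an infinite i.i.d. stream, with all streams independent. The events below refer to the first $n_k$ elements of these streams.

**Screening with the first half.** For $u\in V_{<k}$ and $s\in\{\pm1\}$, define
$$
\theta_i(u,s)=\mathbb E[Y\xi(u,s)\mid k,i],\qquad \chi(u,s)=\frac1{d_k}\sum_i\theta_i(u,s)^2 .
$$
Then $\rho_k(v)=d_k^{-1}\sum_i\theta_i(v_{<k},v_{k,i})$. The keys are orthonormal, so Bessel's inequality gives
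$$
\sum_{u\in V_{<k}}\sum_s\chi(u,s)\le1.\tag{4}
$$

On level $k$, the pair $(i,Y\xi(u,s))$ takes the value $(i,y)$ with probability $(1+y\theta_i(u,s))/(2d_k)$. Relative to the uniform law, its total variation distance is $(2d_k)^{-1}\sum_i|\theta_i(u,s)|$ and its $\chi^2$-divergence is $\chi(u,s)$.

Apply Lemma A.3 to the $n_k$ observed pairs, with
$$
\gamma_k=e^{-6d_{k-1}},\qquad\epsilon_k=C(d_kd_{k-1})^{1/4}/\sqrt{n_k}.
$$
If $\epsilon_k\ge1$, use the test that always accepts. *Flag* $u$ if the test rejects for either value of $s$. Each of the following statements fails with probability at most $Ce^{-d_{k-1}}$.

(a) *Whenever $v_{<k}$ is unflagged, $|\rho_k(v)|\le4\epsilon_k$.* There are at most $2e^{d_{k-1}}$ tests. By a union bound, every law at distance at least $\epsilon_k$ from uniform is rejected, and the claim follows from the formula for $\rho_k$.

(b) *At most $n_k$ prefixes in $V_{<k}$ are flagged.* By (4), at most $n_k$ pairs $(u,s)$ have $\chi(u,s)>1/n_k$. For any other pair, Lemma A.1 with $\Gamma=(1+1/n_k)^{n_k}\le e$ bounds the rejection probability by $2e^{-3d_{k-1}}$. A union bound excludes all such rejections.

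If (b) holds at all levels, at most $\nu$ prefixes are flagged in total.

**Estimation with the second half.** For $k_0<k\le L$, let $\tilde\rho_k(v)$ be the average of $Yh_v(X)$ over the $n_k$ examples. Condition on the first-half streams, and suppose at most $\nu$ prefixes are flagged. By Hoeffding's inequality and union bounds, each of the following fails with probability at most $Ce^{-d_{k-1}}$.

(c) *For all $v$, $\ q_k|\tilde\rho_k(v)-\rho_k(v)|\le C\Delta_k$.* Here we use $|V_{\le k}|\le e^{d_k}$ and $|\tilde\rho_k-\rho_k|\le2$.

(d) *If $v_{\le k}$ is an initial segment of a flagged prefix, then $|\tilde\rho_k(v)-\rho_k(v)|\le C\sqrt{d_{k-1}/n_k}\le C\epsilon_k$.* There are at most $\nu\le e^{d_{k-1}}$ such segments.

**The estimate.** Let $\kappa(v)$ be the largest $k\in(k_0,L]$ for which $v_{<k}$ is flagged. Set $\kappa(v)=k_0$ if there is none or if a shortage occurs. Define
$$
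\hat\rho(v)=\sum_{k\le\kappa(v)}q_k\tilde\rho_k(v).
$$

Suppose there is no shortage and (a)–(d) hold at all levels. Fix $v$ and consider $k\in(k_0,L]$.

- If $k<\kappa(v)$, the level contributes error at most $Cq_k\epsilon_k$, by (d).
- If $k=\kappa(v)$, it contributes at most $C\Delta_k$, by (c).
- If $k>\kappa(v)$, it contributes at most $4q_k\epsilon_k$, by (a).

The exceptional event has probability at most $C\sum_{k>k_0}e^{-d_{k-1}}\le C/\nu$. On it, each of these levels contributes at most $2q_k$. This cost is absorbed because $1/\nu\le C\epsilon_k$. Adding (3), and the error $q_k$ for each $k>L$, proves the theorem. ∎

### C.2 Proof of Theorem 4.2

Here and in C.3, put $\alpha_k=\frac{\sqrt b}2\min\{1,\sqrt{d_k/(np_k)}\}$. Then
$$
\alpha_k\le\tfrac12,\qquad q_k\alpha_k=\tfrac{\sqrt b}2\Delta_k,\qquad np_k\alpha_k^2\le\tfrac14\log M_k.\tag{5}
$$
Draw $W$ uniformly from $V_{\le L}$. Let $\eta_W(k,k,\xi)=\alpha_k\xi(W_{\le k})$ for $k\le L$, and let $\eta_W=0$ elsewhere. Every hypothesis whose path extends $W$ has target correlation $\sum_{k\le L}q_k\alpha_k/2$ with $\eta_W$.

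Let $\ell_W=\prod_j(1+Y_j\eta_W(X_j))$ be the likelihood ratio against $\eta=0$. If the longest common prefix of $W$ and $W'$ has length $J$, then
$$
\mathbb E_0[\ell_W\ell_{W'}]=\Big(1+\sum_{k\le J}p_k\alpha_k^2/2\Big)^n\le\prod_{k\le J}M_k^{1/8}.
$$
For independent $W,W'$ with a given common first word, $\Pr(J\ge j)=\prod_{k=2}^jM_k^{-1}$. The likelihood ratio of the sample given $W_1$ therefore has second moment at most
$$
M_1^{1/8}\sum_{j=1}^L\prod_{k=2}^jM_k^{-7/8}\le2M_1^{1/8}.
$$

Let $\pi_k$ be the posterior law of $W_{\le k}$. Lemma A.1 gives $\mathbb E\max_u\pi_1(u)\le(2M_1^{-7/8})^{1/2}\le1/4$. Since $\|\pi_k\|_2^2\le\max_u\pi_k(u)\le\max_u\pi_1(u)$, we get $\mathbb E\|\pi_k\|_2\le1/2$.

By Cauchy–Schwarz and orthonormality of the keys, the posterior expected correlation of any classifier on level $k$ is at most $q_k\alpha_k\|\pi_k\|_2/2$. The expected excess risk is thus at least $\frac18\sum_{k\le L}q_k\alpha_k$. ∎

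### C.3 Proof of Theorem 4.3

For $u\in V_{<k}$ and $i\in[d_k]$, define a function $\psi_{u,i}$ as follows.

- In the sparse class, it equals $s$ on the atom $(k,u,i,s)$ and vanishes elsewhere.
- In the keyed class, it equals $(\xi(u,1)-\xi(u,-1))/2$ on the points $(k,i,\xi)$ and vanishes elsewhere.

In both cases these functions are orthogonal, and
$$
\mathbb E\psi_{u,i}^2=\frac{p_k}{2d_k},\qquad\mathbb E[h_v\psi_{u,i}]=\frac{p_k}{2d_k}\,v_{k,i}\,\mathbf 1\{u=v_{<k}\}.
$$
For each $k\le K$ and $u\in V_{<k}$, draw $\omega(u)$ uniformly and independently from $\mathcal C_k$. Put
$$
\eta=\sum_{k\le K}\alpha_k\sum_{u\in V_{<k}}\sum_i\omega(u)_i\,\psi_{u,i}.
$$
At a level-$k$ point, the absolute values of the terms sum to at most $\alpha_k$ in the sparse class and at most $\alpha_k|V_{<k}|$ in the keyed class. Both bounds are at most $1/2$ under the hypotheses of the theorem. Moreover,
$$
\mathbb E[\eta h_v]=\sum_{k\le K}\frac{p_k\alpha_k}2\cdot\frac{\langle v_k,\omega(v_{<k})\rangle}{d_k}.
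$$
The path defined recursively by $v_k=\omega(v_{<k})$ maximizes every term. A path with $v_k\ne\omega(v_{<k})$ loses at least $p_k\alpha_k/4$ in the $k$-th term.

Fix $u\in V_{<k}$ and condition on all other values of $\omega$. Let $\eta_0$ be $\eta$ with the terms for $u$ removed. The sample likelihood ratio against $\eta_0$ has second moment
$$
\Big(1+\mathbb E\frac{(\eta-\eta_0)^2}{1-\eta_0^2}\Big)^n\le e^{np_k\alpha_k^2}\le M_k^{1/4}.
$$
By Lemma A.1, the learner's path satisfies $\Pr(\hat v_k=\omega(u))\le M_k^{-3/8}$. A union bound over $u$ and (1) give $\Pr(\hat v_k=\omega(\hat v_{<k}))\le1/2$. The expected excess risk is therefore at least $\frac1{16}\sum_{k\le K}p_k\alpha_k$. ∎

## D Omitted Proofs in Section 5

### D.1 Proof of Theorem 5.1

Let $L=\max\{k:d_k\le\sqrt n\}$ and $k_0=\min\{k:d_k\ge\log n\}$. Stirling's formula gives
$$
L\asymp\frac{\log n}{\log\log n},\qquad k_0\asymp\frac{\log\log n}{\log\log\log n}.
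$$
For $k\le L$ we have $np_k\ge d_k$ and $\Delta_k=n^{-1/2}$. Also $\nu\le n$ and $\sum_{k>L}q_k\le2n^{-1/2}$.

Theorem 4.1 applies, and its third term is at most $n^{-1/2}\sum_kk^{-2}$. Hence $\mathcal E_n(\mathcal H^{\rm key})\le Ck_0/\sqrt n$. For $k<k_0$ and large $n$,
$$|V_{<k}|\sqrt{d_k/(np_k)}\le n^{1/256}\log n/\sqrt n\le1.$$
Theorem 4.3 with $K=k_0-1$ gives the matching lower bound.

For the tree class, Theorem 4.2 gives the lower bound $cL/\sqrt n$. Inequality (3) uses only that $h_v$ depends on level $k$ through $v_{\le k}$, so it also holds for this class. Maximizing $\sum_{k\le L}q_k\tilde\rho_k(v)$ gives the upper bound $CL/\sqrt n$. ∎

### D.2 Proof of Theorem 5.2

Take $\delta=1/2$ and $L$ levels, with
$$d_k=L^{4k},\qquad p_k=q_k=\frac1{|V|d_k},\qquad n=|V|d_L^2.$$
Assumption 1 and the mass condition of Definition 4.3 hold. By (1) and (2), the classes $\mathcal H=\mathcal H^{\rm key}$ and $\mathcal H'=\mathcal H^{\rm sp}$ are isometric and have size at most $e^{d_L}$.

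We have $np_k\ge d_k$, and every $\Delta_k$ equals $\Delta\triangleq1/(|V|d_L)$. Since $\log\nu\le8L\log L\le d_1$, Theorem 4.1 applies with $k_0=1$. Each summand of its third term equals $\Delta/L$, so $\mathcal E_n(\mathcal H)\le C\Delta$. This risk is positive by Proposition 3.1.

At sample size $tn$, every $\Delta_k$ equals $\Delta/\sqrt t$. Theorem 4.3 gives $\mathcal E_{tn}(\mathcal H')\ge cL\Delta/\sqrt t$. ∎

### D.3 Proof of Theorem 5.3

Let $L$ be as in D.1 and put $K=\lfloor L/2\rfloor$. We use a prior that does not depend on the penalty, so we may condition on the penalty.

**The prior.** Draw $W$ uniformly from $V_{\le L}$ and write $U=W_{\le K}$. Set $\eta=\beta d_kn^{-1/2}h_W$ on each level $k\le L$ and $\eta=0$ elsewhere, where $\beta\in(0,1)$ is a small constant.

Each of these levels contributes $\beta/\sqrt n$ to the correlation of $W$, and no more to that of any other path. If $v_{\le K}\ne U$, the levels $k>K$ contribute nothing to the correlation of $v$. Such a path has excess risk at least $\beta L/(4\sqrt n)$. It suffices to show that $\Pr(\hat v_{\le K}\ne U)\ge1/5$.

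**Coupling with pure noise.** Start with inputs $X_j$ and fair labels $Y_j^0$, all independent of $W$. On level $k\le L$, replace each label by $h_W(X_j)$ with probability $\beta d_k/\sqrt n$. This produces the required sample. The number $T$ of replacements has mean $\beta L\sqrt n$.

Define the noise score
$$F(v)=\sum_jY_j^0h_v(X_j)-2n\,\mathrm{pen}(h_v).$$
The learner maximizes the same expression with the actual labels, so $F(\hat v)\ge\sup_vF(v)-4T$.

For $u\in V_{\le K}$, let $G(u)$ be the part of the sum coming from levels at most $K$. Let $f(u)$ be the supremum of $F(v)-G(u)$ over paths extending $u$.

Condition on the cell $(k,i)$ of every example, and on all pairs $(X_j,Y_j^0)$ outside the first $K$ levels. This fixes $f$. Let $\mathcal U$ consist of the $\lceil|V_{\le K}|/2\rceil$ prefixes with the largest values of $f$. Then $\Pr(U\notin\mathcal U)\ge1/3$. If $U\notin\mathcal U$ and $\hat v_{\le K}=U$, then $f(U)$ is finite and
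$$
\max_{u\in\mathcal U}G(u)-G(U)\le4T.\tag{6}
$$

**A prefix with a large noise score.** Let $N_{k,i}$ be the number of examples in cell $(k,i)$. Since $(K!)^2\le L!$, its unconditional mean $n/d_k^2$ is at least $\sqrt n/d_1$ for $k\le K$. By Chernoff's bound, with probability $1-o(1)$ all these counts are at least half their means. Assume this holds.

The *density* of a prefix is the fraction of its length-$K$ extensions that lie in $\mathcal U$. We build a prefix level by level, maintaining density at least $2^{-k}$ before level $k$. The empty prefix has this property.

Given the current prefix $u\in V_{<k}$, at least $2^{-k-1}M_k\ge e^{bd_k/2}$ words extend it to a prefix of density at least $2^{-k-1}$. By the Sauer–Shelah lemma, these words shatter a set $I$ of at least $cd_k$ coordinates. Put
$$Z_i(s)=\sum_{j\text{ in cell }(k,i)}Y_j^0\,\xi_j(u,s).$$
Given the earlier levels, these $2d_k$ variables are independent, and $Z_i(s)$ is a sum of $N_{k,i}$ fair signs. Using only the variables with $i\in I$, choose one of these words, $w$, such that $Z_i(w_i)=\max_sZ_i(s)$ for all $i\in I$.

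The level contributes $\sum_iZ_i(w_i)$ to $G$. Terms outside $I$ have conditional mean zero. For $i\in I$, Khintchine's inequality gives
$$\mathbb E\max_sZ_i(s)=\tfrac12\mathbb E|Z_i(1)-Z_i(-1)|\ge c\sqrt{N_{k,i}}.$$
The contribution thus has conditional mean at least $c_1\sqrt n$, for a constant $c_1>0$. Its conditional variance is at most $2\sum_iN_{k,i}$.

The final prefix has positive density, so it belongs to $\mathcal U$. The centered contributions are martingale differences with total variance at most $2n$. Also, $G(U)$ has mean zero and variance at most $n$. Chebyshev's inequality gives
$$
\max_{u\in\mathcal U}G(u)-G(U)>c_1K\sqrt n/2
$$
with probability $1-O(K^{-2})$.

For small $\beta$, Markov's inequality gives $4T\le c_1K\sqrt n/2$ with probability at least $9/10$. Comparing with (6), we conclude that $\Pr(\hat v_{\le K}\ne U)\ge\frac13-\frac1{10}-o(1)\ge\frac15$. ∎

### D.4 Proof of Theorem 5.4

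Let $B\ge L^4$ be a sufficiently large integer. Take $L$ levels with
$$d_k=B^{3k},\qquad n=B^{3L},\qquad p_k=\frac{d_k}{Bn},\qquad q_k=\frac1L.$$
Let $\mathcal H=\mathcal H^{\rm key}$ and $\mathcal H'=\mathcal H^{\rm tree}$. In both problems the density ratio equals $q_k/p_k$ on level $k$. The claim about the metrics follows from (2).

Since $np_k=B^2d_{k-1}$ for $k\ge2$ and $\log\nu\le d_1$, Theorem 4.1 applies with $k_0=1$. Every $\Delta_k$ equals $1/L$, and each summand of the third term equals $B^{-1/4}/L\le L^{-2}$. Hence $\mathcal E_n(\mathcal H)\le C/L$.

At sample size $Bn=n^{1+1/(3L)}$, every $\Delta_k$ still equals $1/L$. Theorem 4.2 gives $\mathcal E_{Bn}^{\rm imp}(\mathcal H')\ge c$. ∎
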